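# On the Rate of the Last Gradient Iterate of the Stochastic Three Points Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic three points (STP) algorithm minimizes a function on $\mathbb R^d$ by comparing the current point with two opposite random trial points. El Bakkali El Kadi and Saadi gave an almost sure rate for its best gradient iterate, and proved without a rate that its last gradient iterate tends to zero. We determine the missing rate for smooth convex functions with bounded sublevel sets, when the directions are uniform on the sphere. With step sizes $\alpha/t$, the norm $\|\nabla f(\theta^T)\|$ is $O(d/T)$ in expectation for a suitable $\alpha$, and $O(\sqrt{\log T}/T)$ almost surely for every $\alpha>0$. The known bounds on function values give only $O(\sqrt{d/T})$ and $o(T^{-1/2+\epsilon})$. For these step sizes and every $d\ge4$, neither of our rates can be replaced by a sequence of smaller order in $T$. The optimal almost sure and expected rates therefore differ by exactly $\sqrt{\log T}$. Both upper bounds come from one stability estimate: once the gradient has been small, its norm at any later time has a Gaussian tail that does not depend on the time elapsed.

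## 1 Introduction

We consider the problem
$$\min_{\theta\in\mathbb R^d}f(\theta),$$
where $f$ is smooth and only its values can be queried. The STP algorithm of Bergou et al. (2020) is one of the simplest methods for this setting.

> **Algorithm 1: Stochastic Three Points (STP)**
>
> **Input:** $\theta^1\in\mathbb R^d$, deterministic step sizes $\alpha_t>0$, a distribution $\mathcal D$ on $\mathbb R^d$.
>
> For $t=1,2,\dots$:
> 1. Draw $s_t\sim\mathcal D$ independently of the past.
> 2. Let $\theta^{t+1}$ minimize $f$ over $\{\theta^t,\theta^t+\alpha_ts_t,\theta^t-\alpha_ts_t\}$, keeping $\theta^t$ if it attains the minimum.

Gradient rates for random direct search usually concern the best iterate, $\min_{t\le T}\|\nabla f(\theta^t)\|$ (Gratton et al., 2015; Bergou et al., 2020). STP never computes a gradient, so it does not know which iterate that is. The point it holds is $\theta^T$. El Bakkali El Kadi and Saadi (2025), cited below as [ES], proved that $\|\nabla f(\theta^T)\|\to0$ almost surely and in expectation when $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. This raises a question:

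*After STP has found a small gradient, how large can the gradient become again?*

For general smooth functions, the last iterate has no almost sure rate (Remark 1). For gradient descent with steps at most $1/L$ on an $L$-smooth convex function, the gradient norm never increases. STP on a convex function lies between these cases. Its value never increases, but it can travel almost along a level set, from a flat part to a steep one.

**Our Contribution & Related Work.** For smooth convex functions, [ES, Theorems 4 and 5] bound $f(\theta^T)-\inf f$ by $O(d/T)$ in expectation and by $o(T^{-1+\epsilon})$ almost surely. Taking square roots gives the best bounds on the last gradient iterate of STP that we know of for this class. We double the exponent (Theorems 2 and 3) and show that the new rates are optimal, including the logarithm (Theorem 4). Optimality refers to STP with step sizes $\alpha/t$. More elaborate comparison-based methods are studied by Richtárik and Mahran (2026).

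The standard tool for last iterates is the suffix averaging of Shamir and Zhang (2013); see also Liu and Zhou (2023). It costs a factor $\log T$, which is necessary for the function values of the stochastic subgradient method (Harvey et al., 2019; Beretta et al., 2026). Recent work treats almost sure last-iterate rates of SGD (Ou et al., 2026) and the last iterate of normalized gradient descent (Takezawa and Gorbunov, 2026). Schliserman and Koren (2026, Lemma 4) bound the last stochastic gradient of SGD, again with logarithmic factors.

Suffix averaging can be applied to STP by viewing it as a mirror descent on the gradients, in the spirit of Maddison et al. (2021). This gives $O(\log T/T)$ in expectation (Remark 2). To get the sharp rates, we instead follow the distance from $\theta^t$ to the possibly nonconvex set of points with small gradient.

Three ingredients of the proof have precedents. Proximity to a nearly stationary point is the criterion of Davis and Drusvyatskiy (2019). Windows that shrink geometrically toward the horizon appear in Jain et al. (2019). Exponential supermartingales with decreasing weights appear in Liu et al. (2023).

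**Table 1: Rates for $\|\nabla f(\theta^T)\|$.**

| Functions | Step size | Mode | Rate | Reference |
|---|---|---|---|---|
| Smooth | $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ | $\mathbb E$, a.s. | $o(1)$ | [ES, Thms 2, 3] |
| Smooth, convex | $\alpha/t$, suitable $\alpha$ | $\mathbb E$ | $O(\sqrt{d/T})$ | from [ES, Thm 4] |
| Smooth, convex | $\alpha t^{\beta-1}$, $0<\beta<\frac12$ | a.s. | $o(T^{-1/2+\epsilon})$, $\epsilon>\beta$ | from [ES, Thm 5] |
| Smooth, convex | $\alpha/t$, suitable $\alpha$ | $\mathbb E$ | $O(d/T)$ | Thm 2 |
| Smooth, convex | $\alpha/t$, any $\alpha>0$ | a.s. | $O(\sqrt{\log T}/T)$ | Thm 3 |

## 2 Problem setup and assumptions

Norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences. We write
$$g_t=\nabla f(\theta^t),\qquad G_t=\|g_t\|,\qquad e_t=f(\theta^t)-\inf f,\qquad \mathcal F_t=\sigma(s_1,\dots,s_{t-1}).$$

**Assumption 1.** $f$ is convex and $\nabla f$ is $L$-Lipschitz.

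Let $B(\theta,z)=f(\theta)-f(z)-\langle\nabla f(z),\theta-z\rangle$. Assumption 1 implies (Nesterov, 2004, Theorem 2.1.5)
$$\frac1{2L}\|\nabla f(\theta)-\nabla f(z)\|^2\le B(\theta,z)\le\frac L2\|\theta-z\|^2.\tag{1}$$

**Assumption 2.** The sublevel sets of $f$ are bounded.

Under Assumption 2 we fix a minimizer $\theta^*$ and set $R=\max\{\|\theta-\theta^*\|:f(\theta)\le f(\theta^1)\}$. We ignore the trivial case $R=0$.

**Assumption 3.** $d\ge2$ and $\mathcal D$ is uniform on the unit sphere.

For a unit vector $v$, let $\zeta=\sqrt d\langle v,s\rangle$ with $s\sim\mathcal D$. Then $\mathbb E\zeta^2=1$, and the even moments of $\zeta$ are at most those of a standard Gaussian. The Hölder and Paley–Zygmund inequalities give $\mathbb E|\zeta|\ge1/\sqrt3$ and $\mathbb P(|\zeta|\ge1/2)\ge3/16$.

By (1), every step satisfies
$$f(\theta^t)-f(\theta^{t+1})\ge\max\{0,\ \alpha_t|\langle g_t,s_t\rangle|-L\alpha_t^2/2\}.\tag{2}$$
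Call the time $t$ **steep** if $G_t>2L\alpha_t\sqrt d$. Let $J_t$ be the indicator of the event $|\langle g_t,s_t\rangle|\ge G_t/(2\sqrt d)$. Then
$$\mathbb E[J_t\mid\mathcal F_t]\ge\frac3{16},\qquad f(\theta^t)-f(\theta^{t+1})\ge\frac{\alpha_tG_t}{4\sqrt d}J_t\quad\text{if $t$ is steep}.\tag{3}$$

**Remark 1.** Without convexity there is no almost sure rate. Suppose $\alpha_t\to0$ and $\sum\alpha_t=\infty$, and let $r_t\to0$ be positive. Choose $t_k\uparrow\infty$ such that $r_t\le4^{-k}$ for $t\ge t_k$. Put $X_k=1+\sum_{t\le t_k}\alpha_t$ and define
$$f(\theta)=\varphi(\theta_1),\qquad\varphi'(x)=-\sum_{k\ge1}2^{1-k}e^{-(x-X_k)^2}.$$
This function is smooth and bounded. Starting from $0$, the first coordinate increases by $\alpha_t|(s_t)_1|$ at each step. Almost surely, for all large $k$, it visits $[X_k-\frac12,X_k+\frac12]$ after time $t_k$. Hence $\limsup G_t/r_t=\infty$ a.s.

## 3 Convergence analysis for the class of smooth convex functions

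### 3.1 Stability of a small gradient

In this subsection we need only Assumptions 1 and 3. Whenever the closed set $A_K=\{z:\|\nabla f(z)\|\le K\}$ is nonempty, define
$$D_K(\theta)=\operatorname{dist}(\theta,A_K),\qquad\Phi_K(\theta)=\inf_{z\in A_K}B(\theta,z).$$
Set $Q_K=\Phi_K/\|\nabla f\|$ outside $A_K$, and $Q_K=0$ on $A_K$.

Lemma 1 says that these two measures of closeness to $A_K$ control each other. Alternating its two parts on shorter and shorter time windows gives Theorem 1. All proofs are in the Appendix.

**Lemma 1.** *Let Assumptions 1 and 3 hold, and let $A_K\ne\emptyset$.*

*(i) For every $\delta>0$, we have $D_{K+\delta}\le\Phi_K/\delta$.*

*(ii) Let $\theta^+$ be the result of one STP step of size $\alpha$ from $\theta$, and let $z$ be a point of $A_K$ nearest to $\theta$. If $K\ge2L\alpha\sqrt d$, then*
$$\mathbb E\langle\theta-z,\theta^+-\theta\rangle\le\alpha^2-\frac{\alpha}{32\sqrt d}\,Q_K(\theta).$$

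**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 3 hold, let $m\le T$, and let $a\ge\max_{m\le t\le T}\alpha_t$. On the event $G_m\le2La\sqrt d$,*
$$\mathbb P\big(G_T>C_0La\sqrt\nu\ \big|\ \mathcal F_m\big)\le2e^{-\nu}\qquad\text{for every }\nu\ge d.$$

The bound does not depend on $T-m$. It requires neither monotone step sizes nor the existence of a minimizer. The value of $C_0$ given by our proof is very large, and we have not tried to reduce it.

### 3.2 Convergence analysis for the final iterate

Theorem 1 transfers bounds in expectation from the best iterate to the last one, at the cost of a constant factor.

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $f$ be bounded below, and let $\{\alpha_t\}$ be nonincreasing. With $m=\lceil T/2\rceil$,*
$$\mathbb E\|\nabla f(\theta^T)\|\le C\sqrt d\left(\frac{\mathbb Ee_m}{T\alpha_T}+L\alpha_m\right).$$
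*In particular, if Assumption 2 holds and $\alpha_t=2R\sqrt{3d}/t$, then*
$$\mathbb E\|\nabla f(\theta^T)\|\le\frac{C\,dLR}{T}\qquad\text{for all }T\ge1.$$

For the almost sure rate, we need to know that steep times are rare.

**Lemma 2.** *Let Assumptions 1–3 hold, and let $\alpha_t=\alpha t^{-\gamma}$ with $\alpha>0$ and $0<\gamma\le1$. Almost surely, $e_N=o(\alpha_N)$ and the interval $[N,2N)$ contains $o(N)$ steep times.*

**Theorem 3.** *Under the hypotheses of Lemma 2,*
$$\limsup_{T\to\infty}\frac{\|\nabla f(\theta^T)\|}{L\alpha_T\sqrt{\log T}}\le6C_0\qquad\text{a.s.}$$
*In particular, for every $\alpha>0$, the step sizes $\alpha/t$ give $\|\nabla f(\theta^T)\|=O(\sqrt{\log T}/T)$ a.s.*

The constant $6C_0$ does not depend on the dimension or on the initial point.

## 4 Optimality of the convergence rates

To match Theorem 3, we need a function on which the gradient grows by a factor $M$ with probability at least $e^{-O(M^2)}$. Our example is built from the parabolic region $P=\{u\in\mathbb R^2:\|u\|-u_1\le2\}$. For $(y,w)\in\mathbb R^2\times\mathbb R^{d-3}$, define
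$$\psi(y)=\max_{u\in P}\Big(\langle u,y\rangle-\tfrac12\|u\|^2\Big),\qquad V(y,w)=\psi(y)+\tfrac12\|w\|^2.$$
Both functions are convex and $1$-smooth, and $\nabla\psi$ is the projection $\Pi_P$ onto $P$.

The trajectory will climb the gentle side of $\psi$, paying for the climb by descending in one further coordinate. It will then follow a level curve to the steep side. The next lemma bounds the cost of this route.

**Lemma 3.** *Let $M\ge4$, $0<\kappa\le1$ and $\|q_0\|\le3$. There are points $q_1,\dots,q_n$ of norm at most $M^2$, with $q_n=(M,0,\dots,0)$, such that*
$$\|q_{i+1}-q_i\|\le\kappa,\qquad V(q_{i+1})\le V(q_i)+\kappa,\qquad\sum_{i=0}^n\log\big(2+\|\nabla V(q_i)\|\big)\le\frac{CM^2}\kappa.$$

**Theorem 4.** *Let Assumption 3 hold with $d\ge4$, let $\alpha_t=\alpha/t$ with $\alpha>0$, and let $\omega_T\to\infty$. There are a convex $1$-smooth function $f$ with bounded sublevel sets and an initial point such that*
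$$\mathbb P\left(\limsup_{T\to\infty}\ \omega_T\frac{T\|\nabla f(\theta^T)\|}{\sqrt{\log T}}=\infty\right)\ge\frac12
\qquad\text{and}\qquad
\limsup_{T\to\infty}\ \omega_T\,T\,\mathbb E\|\nabla f(\theta^T)\|=\infty.$$

**Remark 2.** For every distribution allowed in [ES, Theorem 4], including coordinate directions, the hypotheses of that theorem give $\mathbb EG_T=O(\log T/T)$. We do not know whether this logarithm can always be removed. We also leave open whether Theorem 3 is sharp for $d=2,3$.

## A Appendix

**Proof of Lemma 1.** (i) This is the argument of Ekeland (1974). Fix $z\in A_K$, and let $z'$ minimize the coercive function $B(\cdot,z)+\delta\|\cdot-\theta\|$. Optimality gives $\|\nabla f(z')-\nabla f(z)\|\le\delta$, so $z'\in A_{K+\delta}$. Comparison with the point $\theta$ gives $\delta\|z'-\theta\|\le B(\theta,z)$. Take the infimum over $z$.

(ii) The claim is trivial if $\theta\in A_K$, so assume $G:=\|\nabla f(\theta)\|>K$. Put $\Delta=f(\theta)-f(z)$.

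We first show that $\Delta\ge\Phi_K(\theta)$. Let $u=\nabla f(z)$ and $u'=\nabla f(z-\eta u)$, with $0<\eta\le1/L$. Adding two copies of (1) gives $-\eta\langle u'-u,u\rangle\ge\|u'-u\|^2/L$. Hence
$$\|u'\|^2\le\|u\|^2+\Big(1-\frac2{\eta L}\Big)\|u'-u\|^2\le\|u\|^2,$$
so $z-\eta u\in A_K$. Since $z$ is a nearest point, letting $\eta\downarrow0$ gives $\langle u,\theta-z\rangle\ge0$. Therefore $\Delta\ge B(\theta,z)\ge\Phi_K(\theta)$.

Let $U=\{f<f(\theta)\}$. By convexity, at most one of the points $\theta\pm\alpha s$ lies in $U$. Thus
$$b:=\mathbb E[\theta^+-\theta]=2\alpha\,\mathbb E\big[s\,\mathbf 1\{\theta+\alpha s\in U\}\big].$$
Convexity and (3) give
$$G\|b\|\ge-\langle\nabla f(\theta),b\rangle\ge\mathbb E[f(\theta)-f(\theta^+)]\ge\frac{3\alpha G}{64\sqrt d}.\tag{4}$$

Let $\mathbb B$ be the open ball with center $\theta$ and radius $\alpha$, and set
$$\Omega=U\cap\mathbb B,\qquad w=-\frac{\Delta}{G+L\alpha}\,\frac b{\|b\|}.$$
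The convex set $\Omega$ lies in a half of $\mathbb B$. Its boundary is the disjoint union of $U\cap\partial\mathbb B$ and $\partial\Omega\cap\partial U$. At almost every point $x$ of the second part, the outer normal is a positive multiple of $\nabla f(x)$. At such points $f(x)=f(\theta)$, so
$$\langle\nabla f(x),x-z-w\rangle\ge f(x)-f(z)-(G+L\alpha)\|w\|=0.$$
The divergence theorem on $\Omega$, applied to the field $x-z-w$, now yields
$$\int_{U\cap\partial\mathbb B}\Big\langle x-z-w,\frac{x-\theta}\alpha\Big\rangle\,dS\le d\operatorname{vol}(\Omega)\le\frac\alpha2\operatorname{area}(\partial\mathbb B).$$
Equivalently,
$$\mathbb E\big[(\langle\theta-z-w,s\rangle+\alpha)\,\mathbf 1\{\theta+\alpha s\in U\}\big]\le\alpha/2.$$
Multiplying by $2\alpha$ and dropping a nonnegative term, we obtain
$$\langle b,\theta-z\rangle\le\alpha^2-\frac{\|b\|\Delta}{G+L\alpha}.$$
The result follows from (4), $G+L\alpha\le3G/2$ and $\Delta\ge\Phi_K(\theta)$. ∎

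For Lemma 4 and the proof of Theorem 1, we rescale the space and $f$ so that $L=1$ and $a\sqrt d=1$. This divides all gradients by the original value of $La\sqrt d$. Set $h_t=\alpha_t/\sqrt d$. For $m\le t\le T$ we then have $h_t\le1/d$ and $\alpha_t^2\le h_t$.

**Lemma 4.** *Start the algorithm at a time $\tau\in[m,T]$ from a fixed point $\theta^\tau$. All sums below run over $\tau\le t<T$. Let $H>0$ satisfy $\sum h_t\le H$. Let $Y\ge1$, $\Gamma\ge2$, $z\in A_3$, and $K\ge2$ with $A_K\neq\emptyset$. Each of the following holds with probability at least $1-e^{-dY}$:*

*(a)* $\ \sum h_tQ_K(\theta^t)\le32D_K(\theta^\tau)^2+352HY$;

*(b)* $\ B(\theta^T,z)+f(\theta^\tau)-f(\theta^T)\le B(\theta^\tau,z)+9H+3Y$;

*(c)* $\ \sum h_t\mathbf 1\{G_t>\Gamma\}\le\frac{40}\Gamma\big(f(\theta^\tau)-f(\theta^T)\big)+10Y$.

**Proof.** Suppose that $|Z|\le c|\zeta|$, and let $Z'$ be an independent copy of $Z$. Jensen's inequality, the convexity of $\cosh$ and the moment bounds on $\zeta$ give
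$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\mathbb E\cosh\big(\lambda(Z-Z')\big)\le\mathbb E\cosh(2\lambda Z)\le e^{2\lambda^2c^2}.\tag{5}$$

(a) Write $D_t=D_K(\theta^t)$ and $Q_t=Q_K(\theta^t)$. Condition on $\mathcal F_t$, take a point $z_t\in A_K$ nearest to $\theta^t$, and put $Z=2\langle\theta^t-z_t,\theta^{t+1}-\theta^t\rangle$. Then
$$D_{t+1}^2\le D_t^2+Z+h_t,\qquad|Z|\le2h_tD_t|\zeta|.$$
Lemma 1(ii) gives $\mathbb E[Z\mid\mathcal F_t]\le2h_t-h_tQ_t/16$. By (5), for every $\lambda>0$,
$$\mathbb E\big[e^{\lambda D_{t+1}^2}\mid\mathcal F_t\big]\le\exp\big((\lambda+8\lambda^2h_t^2)D_t^2+\lambda h_t(3-Q_t/16)\big).$$
Define $\lambda_t$ by $1/\lambda_t=8\big(H/d+\sum_{i=\tau}^{t-1}h_i^2\big)$. Then
$$\frac d{16H}\le\lambda_t\le\frac d{8H},\qquad\lambda_t-\lambda_{t+1}=8h_t^2\lambda_t\lambda_{t+1}\ge8h_t^2\lambda_{t+1}^2.$$
Consequently
$$\exp\Big(\lambda_tD_t^2+\sum_{i=\tau}^{t-1}\lambda_{i+1}h_i(Q_i/16-3)\Big)$$
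is a supermartingale. By Markov's inequality, with probability at least $1-e^{-dY}$,
$$\frac d{256H}\sum h_tQ_t\le\frac d{8H}D_\tau^2+\frac{3d}8+dY.$$
This implies (a).

(b) We have the identity
$$B(\theta^T,z)+f(\theta^\tau)-f(\theta^T)=B(\theta^\tau,z)-\langle\nabla f(z),\theta^T-\theta^\tau\rangle.$$
The inner product has absolute value at most $3\sum h_t|\zeta_t|$, where the $\zeta_t$ are independent copies of $\zeta$. Since $dh_t\le1$ and $\mathbb E|\zeta|\le1$, inequality (5) gives $\mathbb Ee^{dh_t|\zeta_t|}\le e^{3dh_t}$. So $\sum h_t|\zeta_t|\le3H+Y$ with the required probability.

(c) Let $\chi_t=\mathbf 1\{G_t>\Gamma\}$. For $0\le\lambda\le1$,
$$\mathbb E[e^{-\lambda J_t}\mid\mathcal F_t]\le1-\tfrac3{16}(1-e^{-\lambda})\le e^{-\lambda/10}.$$
Take $\lambda=dh_t\chi_t$ and apply Markov's inequality. With the required probability, $\sum h_t\chi_t\le10\sum h_t\chi_tJ_t+10Y$. Times with $\chi_t=1$ are steep, so (3) gives $\frac\Gamma4\sum h_t\chi_tJ_t\le f(\theta^\tau)-f(\theta^T)$. ∎

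**Proof of Theorem 1.** Condition on $\mathcal F_m$. After rescaling, $G_m\le2$. Put $Y=\nu/d$, $\Gamma=2^{15}$ and $\beta=2\Gamma^2$. For $j\ge0$, let
$$Y_j=2^jY,\qquad H_j=\beta^28^jY,\qquad K_j=2+2^{-j}.$$
Define
$$r_t=\sum_{i=t}^{T-1}h_i,\qquad I_j=\{t\in[m,T]:H_j/8<r_t\le H_j\}.$$
The *weight* of a set of times is the sum of $h_t$ over it. Let $n$ be the least $j\ge0$ with $r_m\le H_j$. For $1\le j\le n$, the window $I_{j-1}$ comes after $I_j$ and has weight at least $\frac78H_{j-1}-1\ge H_j/16$.

Call $t$ *$j$-good* if $t\in I_j$ and $\Phi_{K_j}(\theta^t)<\beta Y_j$. If $n\ge1$, the time $m$ is $n$-good because $\Phi_{K_n}(\theta^m)=0$. If $n=0$, we declare $m$ to be $0$-good.

*From one window to the next.* Let $j\ge1$, and condition on the past up to the first $j$-good time $\tau$, assuming there is one. Choose $z\in A_{K_j}$ with $B(\theta^\tau,z)<\beta Y_j$. Since $K_{j-1}-K_j=2^{-j}$, Lemma 1(i) gives
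$$D_{K_{j-1}}(\theta^\tau)^2\le(2^j\beta Y_j)^2=H_jY_j.$$
Apply Lemma 4 with $H_j$, $Y_j$ and $K_{j-1}$, and note that $(\beta+3)Y_j\le H_j$. With probability at least $1-3e^{-dY_j}$,
$$\sum_{t=\tau}^{T-1}h_tQ_{K_{j-1}}(\theta^t)\le384H_jY_j,\qquad\sum_{t=\tau}^{T-1}h_t\mathbf 1\{G_t>\Gamma\}\le\frac{400H_j}\Gamma+10Y_j.$$
In that case, the times in $[\tau,T)$ with $Q_{K_{j-1}}(\theta^t)\ge\Gamma Y_j$ or $G_t>\Gamma$ have total weight at most
$$784H_j/\Gamma+10Y_j<H_j/16.$$
So some $t\in I_{j-1}$ has neither property. It satisfies $\Phi_{K_{j-1}}(\theta^t)<\Gamma^2Y_j=\beta Y_{j-1}$, and is therefore $(j-1)$-good.

*The last window.* At the first $0$-good time $\tau$, choose $z\in A_3$ with $B(\theta^\tau,z)<\beta Y$. By Lemma 4(b), we have $B(\theta^T,z)\le10H_0$ with conditional probability at least $1-e^{-dY}$. Then (1) gives
$$G_T\le3+\sqrt{20H_0}\le5\beta\sqrt Y.$$
Since $\nu\ge2$, the total failure probability is at most $e^{-\nu}+3\sum_{j\ge1}e^{-2^j\nu}\le2e^{-\nu}$. Undoing the rescaling proves the theorem with $C_0=5\beta$. ∎

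**Proof of Theorem 2.** Let $m\le t\le T$. Conditionally on $\mathcal F_t$, apply Theorem 1 from time $t$ with $a=\max\{\alpha_m,G_t/(2L\sqrt d)\}$. Integrating the tail bound and taking expectations gives
$$\mathbb EG_T\le C\big(\mathbb EG_t+L\alpha_m\sqrt d\big).$$
Summing the expectation of (2) gives
$$\frac1{\sqrt{3d}}\sum_{t=m}^T\alpha_t\mathbb EG_t\le\mathbb Ee_m+\frac{L\alpha_m}2\sum_{t=m}^T\alpha_t.$$
Choose the $t$ that minimizes $\mathbb EG_t$, and use $\sum_{t=m}^T\alpha_t\ge T\alpha_T/2$. This proves the first claim.

For the second claim we use [ES, Theorem 4]. Under Assumptions 1 and 2, it states the following: if $\|s\|\le1$, if $\mathbb E|\langle v,s\rangle|\ge\mu\|v\|$ for all $v$, and if $\alpha_t=2R/(\mu t)$, then
$$\mathbb Ee_t\le\max\{6e_1,\ 2LR^2/\mu^2\}/t.$$
Here we may take $\mu=1/\sqrt{3d}$, and $e_1\le LR^2/2$. Thus $\mathbb Ee_m\le6dLR^2/m$, which we insert into the first claim. ∎

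**Proof of Lemma 2.** Let $n_N$ count the steep times in $[N,2N)$, and let $n_N'$ count those among them with $J_t=1$. By (3), Azuma's inequality and the Borel–Cantelli lemma, almost surely
$$n_N'\ge\tfrac3{16}n_N-N^{2/3}\qquad\text{for all large }N.\tag{6}$$
Fix such a trajectory, and put
$$\rho_N=\max\{\operatorname{dist}(\theta,\arg\min f):f(\theta)\le f(\theta^N)\}\le R.$$
By convexity, $e_t\le\rho_NG_t$ for $t\ge N$.

If $[N,2N)$ contains a time that is not steep, then $e_{2N}\le2L\sqrt d\,\alpha_N\rho_N$. Otherwise, for large $N$, we have $n'_N\ge N/6$, and (3) gives
$$\rho_N(e_N-e_{2N})\ge\frac N6\cdot\frac{\alpha_{2N}}{4\sqrt d}\,e_{2N}\ge\frac{\alpha}{48\sqrt d}\,e_{2N}.$$
In both cases
$$e_{2N}\le c\rho_N(\alpha_N+e_N-e_{2N}),$$
with $c$ independent of $N$. Since $e_N$ converges, the right side tends to $0$. Hence $e_N\to0$, and $\rho_N\to0$ by compactness.

The ratios $v_N=e_N/\alpha_N$ satisfy $v_{2N}\le2c\rho_N(1+v_N)$ for large $N$. Therefore $v_{2^k}\to0$, and the monotonicity of $e_N$ gives $v_N\to0$.

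Finally, each time counted by $n'_N$ lowers $f$ by at least $L\alpha_N^2/8$. So $n'_N\le8e_N/(L\alpha_N^2)=o(N)$, and (6) gives $n_N=o(N)$. ∎

**Proof of Theorem 3.** Suppose that $3\log T\ge d$. For each $m\le T$, Theorem 1 with $a=\alpha_m$ gives
$$\mathbb P\big(m\text{ is not steep and }G_T>C_0L\alpha_m\sqrt{3\log T}\big)\le2T^{-3}.$$
These probabilities are summable over the pairs $(m,T)$, so almost surely only finitely many of the events occur. By Lemma 2, almost surely, for all large $T$ there is a time $m\in[T/3,T]$ that is not steep. For this time $\alpha_m\le3\alpha_T$, and the result follows from $3\sqrt3\le6$. ∎

**Proof of Lemma 3.** The path has three pieces. We cut each into arcs of length $\kappa$, the last arc possibly being shorter.

The first piece is the segment from $q_0$ to $0$. Along it, $V$ is nonincreasing and $\|\nabla V\|\le3$. The other two pieces lie in the plane $w=0$.

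The second piece follows the negative $y_1$-axis until $\psi=M^2/2$. Since $\Pi_P(-r,0)=(-\min\{r,1\},0)$ for $r\geq0$, its length is $(M^2+1)/2$ and $\|\nabla\psi\|\le1$ along it. These two pieces satisfy the step conditions and contribute at most $CM^2/\kappa$ to the sum.

The third piece follows the convex curve $\mathcal C=\{\psi=M^2/2\}$ to the point $(M,0)$. As $P$ contains the unit disc,
$$\|y\|-\tfrac12\le\psi(y)\le\tfrac12\|y\|^2.$$
Thus $M\le\|y\|\le M^2$ on $\mathcal C$.

At $u\in\partial P$, the outer normal $u/\|u\|-(1,0)$ has length $2/\sqrt{\|u\|}$, and its inner product with $u$ equals $2$. Hence, for every $y$ and $u=\Pi_Py$,
$$\psi(y)=\tfrac12\|u\|^2+\langle u,y-u\rangle=\tfrac12\|u\|^2+\sqrt{\|u\|}\,\|y-u\|.$$
On $\mathcal C$ this gives $\|u\|\le M$ and $\sqrt{\|u\|}\,\|y\|\le M^{3/2}+M^2/2\le M^2$. In other words,
$$\|\nabla\psi(y)\|\le\big(M^2/\|y\|\big)^2\qquad(y\in\mathcal C).$$

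The part of a closed convex curve inside a disc of radius $r$ has length at most $2\pi r$. So, for $r\ge1$, at most $Cr/\kappa$ of our points on $\mathcal C$ have norm at most $r$. Group the points into the shells $2^{-j-1}M^2<\|y\|\le2^{-j}M^2$. The third piece then contributes at most
$$\sum_{j\ge0}\frac{C2^{-j}M^2}\kappa\log(2+4^{j+1})\le\frac{CM^2}\kappa.\qquad∎$$

**Proof of Theorem 4.** Replacing $f$ by $\alpha^2f(\cdot/\alpha)$ reduces the problem to $\alpha=1$. Write $\theta=(x,v)$ and $v=(y,w)$, with $x\in\mathbb R$, $y\in\mathbb R^2$ and $w\in\mathbb R^{d-3}$. Similarly, write $s=(s_x,s')$. The vector $s'$ has density proportional to $(1-\|s'\|^2)^{-1/2}$ on the unit ball of $\mathbb R^{d-1}$. The sign of $s_x$ is symmetric and independent of $s'$. Below, $c_d$ denotes positive constants that depend only on $d$.

Steps 2 and 3 will fix numbers $\eta_k\in(0,1]$ and $\Lambda_k\ge1$ that depend only on $k$ and $d$. After that, we choose integers $3\le T_0<T_1<\cdots$ successively, each sufficiently large. For $k\ge1$, put
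$$\sigma=\frac1{8\sqrt d},\qquad\kappa_k=\frac{\sigma\eta_k}{10},\qquad a_k=\frac{4\sqrt d}{T_k},\qquad\epsilon_k=\eta_ka_k.$$
Among the requirements on $T_k$ is
$$a_k\log T_k\le\kappa_ja_j/\log T_j\qquad(1\le j<k).\tag{7}$$

*Step 1: the function.* Let $p$ be even, with $p(0)=p'(0)=0$ and $p'(2^{-k})=2\epsilon_k$. Take $p'$ affine between consecutive points $2^{-k}$, and constant on $[1/2,\infty)$. If the $T_k$ are large enough, $p$ is convex and $1$-smooth. Moreover,
$$0\le p'\le2\epsilon_k\ \text{ on }[0,2^{-k}],\qquad p'\ge\epsilon_k\ \text{ on }[\tfrac342^{-k},\infty).\tag{8}$$

Let $S_k$ be the support function of $P_k=\{u\in P:\|u\|\le\log T_k\}$, so that $\|q\|\le S_k(q)\le\|q\|\log T_k$. Define
$$\Psi(q)=\sup_{k\ge1}\big(a_kS_k(q)-\kappa_ka_k^2\big),\qquad\phi(y)=\min_q\Big(\Psi(q)+\tfrac12\|y-q\|^2\Big),$$
$$W(v)=\phi(y)+\tfrac12\|w\|^2,\qquad f(x,v)=p(x)+W(v).$$
The function $\phi$ is the Moreau envelope of a finite, nonnegative, coercive convex function that vanishes at $0$. Hence $f$ is convex, $1$-smooth and coercive, and $W(0)=0$.

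We have $\Psi\ge a_kS_k-\kappa_ka_k^2$ everywhere. For $\|q\|\le a_k\log T_k$ we also have $\Psi(q)\le a_kS_k(q)$. Indeed, by (7), the terms with index below $k$ are nonpositive there, and those with index above $k$ are at most $a_k\|q\|$.

The Moreau envelope of $S_k$ at $y$ equals $\max_{u\in P_k}(\langle u,y\rangle-\|u\|^2/2)$. The minimum defining it is attained at $y-\Pi_{P_k}y$, which has norm at most $\|y\|$. This envelope is always at least $\|y\|-\frac12$. It equals $\psi(y)$ when $\|y\|\le\log T_k$, because $\|\Pi_Py\|\le\|y\|$.

Consequently, the rescaled functions $W_k(v)=W(a_kv)/a_k^2$ and $\phi_k(y)=\phi(a_ky)/a_k^2$ satisfy
$$V-\kappa_k\le W_k\le V\ \text{ on }\{\|v\|\le\log T_k\},\qquad\phi_k(y)\ge\|y\|-1\ \text{ on }\mathbb R^2.\tag{9}$$

*Step 2: the first coordinate moves slowly.* Suppose that $[x_t-\alpha_t,x_t+\alpha_t]\subset[0,2^{-k}]$. By (8), acceptance of the trial point $\theta^t+\alpha_ts$ can depend on the sign of $s_x$ only if
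$$|W(v_t+\alpha_ts')-W(v_t)|\le2\epsilon_k\alpha_t.$$
Since $d\ge4$, the difference inside the absolute value is a quadratic polynomial in the last coordinate of $s'$, with leading coefficient $\alpha_t^2/2$. The set of such $s'$ therefore has Lebesgue measure at most $c_d(\epsilon_k/\alpha_t)^{1/2}$. The density of $s'$ belongs to $L^{3/2}$, so Hölder's inequality and symmetry give
$$\big|\mathbb E[x_{t+1}-x_t\mid\mathcal F_t]\big|\le c_d\,\alpha_t(\epsilon_k/\alpha_t)^{1/6}.\tag{10}$$
The sum of the right side over $t\le2T_k$ is at most $c_d\eta_k^{1/6}$. Fix $\eta_k$ so that this is at most $2^{-k}/32$.

Start from $v_1=0$ and $x_1=1+\sum_{t\le2T_0}1/t$, and let
$$\mathcal A_k=\{x_t\ge\tfrac782^{-k}\text{ for all }t\le2T_k\}.$$
The event $\mathcal A_0$ is certain. We may assume that $\alpha_t\le2^{-k}/64$ for $t\ge2T_{k-1}$.

On $\mathcal A_{k-1}\setminus\mathcal A_k$, let $t_2$ be the first time with $x_t<\frac782^{-k}$. Let $t_1-1$ be the last earlier time with $x_t>\frac{63}{64}2^{-k}$. Then $2T_{k-1}<t_1<t_2\le2T_k$, inequality (10) applies on $[t_1,t_2)$, and
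$$x_{t_1}-x_{t_2}\ge\tfrac3{32}2^{-k}.$$
So the martingale part of $x_t$, started from $0$ at time $2T_{k-1}$, reaches absolute value at least $2^{-k}/32$. Kolmogorov's inequality bounds the probability of this by
$$32^2\,4^k\sum_{t\ge2T_{k-1}}t^{-2},$$
which is at most $2^{-k-1}$ if $T_{k-1}$ is large. Thus $\mathcal A=\bigcap_k\mathcal A_k$ has probability at least $1/2$.

*Step 3: one attempt at a large gradient.* Call $\tau\in[T_k,3T_k/2]$ a *starting time* if it is not steep and $x_\tau\ge\frac782^{-k}$. Condition on the past at such a time, and put $q_0=v_\tau/a_k$ and $\kappa=\kappa_k$.

Since $G_\tau\le a_k/2$, we have $\|\nabla W_k(q_0)\|\le1/2$. Writing $q_0=(y,w)$, we get $\|w\|\le1/2$. By (9) and convexity, $\|y\|-1\le\phi_k(y)\le\|y\|/2$. Hence $\|q_0\|\le3$.

Let $M\ge4$ satisfy $M^2+1\le\log T_k$, and take the points $q_0,\dots,q_n$ of Lemma 3. Suppose for now that $n\le\log T_k$. For large $T_k$, the next $n$ steps then end before time $2T_k$ and keep $x_t\ge\frac342^{-k}$. During these steps, $\sigma\le\alpha_t/a_k\le2\sigma$.

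Let $U_i$ be the ball with center $q_i$ and radius
$$r_i=\frac{\kappa}{1+\|\nabla V(q_i)\|}.$$
By smoothness, $|V-V(q_i)|\le\kappa$ on $U_i$. Suppose that $v_t/a_k\in U_i$ at time $t=\tau+i$, and consider the directions with
$$s_x<0,\qquad(v_t+\alpha_ts')/a_k\in U_{i+1}.$$
The second condition describes a ball of vectors $s'$ with radius at least $r_{i+1}$, on which $\|s'\|\le3\kappa/\sigma\le1/2$. These directions therefore have probability at least $c_dr_{i+1}^{d-1}$, and they satisfy $s_x\le-1/2$.

For each such direction, (8) shows that $p$ decreases by at least $\epsilon_k\alpha_t/2\ge5\kappa a_k^2$. By (9) and Lemma 3, $W$ increases by at most $4\kappa a_k^2$. So $\theta^t+\alpha_ts$ is strictly better than $\theta^t$. By convexity the opposite trial point is not, and the move is accepted.

By Lemma 3, we can thus fix $\Lambda_k\ge1$, depending only on $\kappa_k$ and $d$, such that
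$$n\le\Lambda_kM^2,\qquad\prod_{i=1}^nc_dr_i^{d-1}\ge e^{-\Lambda_kM^2}.$$
Choose $M^2=\log T_k/(2\Lambda_k)$. For large $T_k$, this meets the conditions imposed on $M$ and $n$. With conditional probability at least $T_k^{-1/2}$, the point $q=v_t/a_k$ then lies in $U_n$ at time $t=\tau+n$. In that case, convexity gives
$$\|\nabla W_k(q)\|\ge\frac{W_k(q)}{\|q\|}\ge\frac{M^2/2-1}{M+1}\ge\frac M4.$$
Since $T_k\le t\le2T_k$, it follows that
$$tG_t\ge M\ge\sqrt{\frac{\log t}{4\Lambda_k}}.\tag{11}$$

*Step 4: repeated attempts.* For each $k$, select starting times successively, always taking the first one that is at least $\lceil\log T_k\rceil$ after the previous one. These are stopping times. An attempt succeeds if (11) holds at some time within the next $\lceil\log T_k\rceil$ steps.

The probability that there are at least $T_k^{2/3}$ attempts and that all of them fail is at most $\exp(-T_k^{1/6})$. This is summable in $k$. By Lemma 2, almost surely on $\mathcal A$, there are at least $T_k/3$ starting times for all large $k$, and hence at least $T_k^{2/3}$ attempts. So, almost surely on $\mathcal A$, for every large $k$ inequality (11) holds at some $t\ge T_k$.

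Finally, we also require of $T_k$ that
$$\inf_{t\ge T_k}\omega_t\ge k\max\{2\sqrt{\Lambda_k},\ 1/\eta_k\}.$$
Then (11) gives the first assertion. By (8), $G_{T_k}\ge\epsilon_k$ on $\mathcal A$. Hence $\omega_{T_k}T_k\,\mathbb EG_{T_k}\ge2k\sqrt d$, which gives the second. ∎

**Proof of Remark 2.** We follow Shamir and Zhang (2013), with gradients in place of iterates. Here $\|s_t\|\le1$, so (2) still holds. Put $m=\lceil T/2\rceil$ and
$$b_t=\mathbb E|\langle g_t,s_t\rangle|,\qquad w_\tau=\sum_{t=\tau}^T\alpha_t,\qquad\bar b_\tau=\frac1{w_\tau}\sum_{t=\tau}^T\alpha_tb_t.$$
For $m\le\tau\le T$, convexity and (2) give
$$\sum_{t=\tau}^T\Big(\alpha_t|\langle g_t,s_t\rangle|-\frac{L\alpha_t^2}2\Big)\le f(\theta^\tau)-f(\theta^{T+1})\le\sum_{t=\tau}^T\alpha_t|\langle g_\tau,s_t\rangle|.$$
Taking expectations yields $\bar b_\tau\le b_\tau+L\alpha_m/2$. For $\tau<T$ it follows that
$$\bar b_{\tau+1}\le\bar b_\tau+\frac{L\alpha_m\alpha_\tau}{2w_{\tau+1}}\le\bar b_\tau+\frac{L\alpha_m}{T-\tau}.$$
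Therefore $b_T=\bar b_T\le\bar b_m+L\alpha_m(1+\log T)$. By (2) and [ES, Theorem 4],
$$\bar b_m\le2\mathbb Ee_m/\alpha+L\alpha_m/2=O(1/T).$$
The assumption on $\mathcal D$ in that theorem gives $b_T\ge\mu\,\mathbb EG_T$ for some $\mu>0$, which proves the claim. ∎
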